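\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{assmpt}{\bf Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks[3]

\title{Decentralized Design without Exchanging Matrices for Linear Multi-Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control agents that design their own gains by the distributed Bass algorithm exchange about $2n^2$ scalars for a plant of order $n$. We ask whether this is necessary. For jointly controllable and observable plants and connected undirected networks with one informer node, we construct identical output-feedback agents that exchange $3n+3$ scalars and drive the state to zero at a prescribed exponential rate once agents stop joining and leaving. They apply Bass' gains without computing them. For state feedback, we find two exact thresholds for keeping the control energy within a constant factor of its minimum, uniformly in the decay rate. Static gains obtained from a size-independent blended dynamics require the order $n(n+1)/2$, whereas two linear time-invariant agents require $n$ signals each. The order $n(n+1)/2$ is also required for such gains to come with a quadratic Lyapunov function if and only if the system matrix is diagonalizable.
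\end{abstract}

\section{Introduction}

When control agents may be added to or removed from a plant at any time, the design of the controller becomes a part of its operation, and the network has to carry both. This paper studies how much communication the design takes. The plant is
\begin{align}\label{eq:plant}
\dot x=Ax+\sum_{i\in\cN(t)}B_iu_i,\qquad y_i=C_ix,\quad i\in\cN(t),
\end{align}
where $x\in\bR^n$ and $\cN(t)$ is the set of active agents. Agent $i$ knows only $(A,B_i,C_i)$. It measures $y_i$, applies $u_i$, and communicates with its neighbors $\cN_i$.

Kim, Lee, and Shim \cite{KLS} constructed identical agents that stabilize \eqref{eq:plant} with distributed operation, decentralized design, and plug-and-play capability. Their agents solve two Lyapunov equations by consensus and read Bass' gains off the solutions. Each agent keeps transmitting four symmetric matrices, a state estimate, and two scalars, or $2n^2+3n+2$ numbers in all. Only $n$ of them carry information on the plant's state. So we ask: {\em must the agents agree on a matrix in order to design their controller?}

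The answer depends on whether the gains are to be computed or only applied.
\begin{enumerate}
\item[(R1)] (Applying the gains) Under the standing assumptions of \cite{KLS}, $3n+3$ scalars give convergence at a prescribed rate after the last joining or leaving event. If the agents measure $x$, know their number, and share a large gain $k$, then $n$ scalars give the minimum control energy up to a factor $1+O(1/k)$.

\item[(R2)] (Computing the gains) Suppose that static state-feedback gains for the decay rate $\beta$ are obtained from the equilibrium of a possibly nonlinear blended dynamics, by rules that use the network size only to scale the gains. Let its order be less than $n(n+1)/2$. Then the worst-case energy is at least $\frac1{15}\sqrt{\beta/\|A\|}$ times the minimum. If $A$ is diagonalizable, the equilibrium cannot supply a quadratic Lyapunov function. If $A$ is a multiple of the identity, the rate $\beta$ cannot be guaranteed at all.

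\item[(R3)] (Limits of applying the gains) For two linear time-invariant (LTI) agents, fewer than $n$ signals cannot keep the energy within a constant factor of the minimum for all $\beta$. Once the state is also penalized, no fixed number of signals lets them approach the optimal cost for all input matrices, even for $n=1$.
\end{enumerate}

Thus Bass' algorithm has the least possible order in its class, and yet its quadratic message size can be avoided. Section \ref{sec:syn} proves (R1), and Section \ref{sec:low} proves (R2) and (R3). Throughout, we count real-valued signals and not their bandwidth. Like \cite{KLS}, we rely on strong coupling.

\subsection{Literature survey and the contribution}

Distributed observer-based stabilization of \eqref{eq:plant} with centrally designed gains is treated in \cite{Wang}. The recent controller of \cite{Zhao} exchanges only state estimates, but its gains are also synthesized from the whole model. The decentralized designs known to us exchange matrices. In \cite{KLS}, the blended dynamics approach \cite{Blend} is applied to Bass' equation \cite{Bass}, and a matrix-valued consensus for Lyapunov equations is also used in \cite{Malladi}. The agents of \cite{Duan1} agree on $\sum_iB_iB_i^T$ and $\sum_iC_i^TC_i$. Those of \cite{Duan2}, which allows directed graphs, reconstruct every $B_j$ and $C_j$. We are not aware of a lower bound for any of these schemes.

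Our construction rests on the linearity of Bass' equation. Its solution is a sum of matrices that the agents can find alone, and feedback needs only the inverse of this sum applied to one vector. The remaining tools are standard: solution of linear equations by consensus \cite{Mou}, separation of time scales \cite{KKO}, and monotone gain adaptation \cite{WB}.

Comparing a design under limited model information with the centralized optimum follows \cite{LD,FLJ}. There, the limitation specifies which parts of the model are known, whereas ours is the dimension of a freely chosen message, as in \cite{MR}. The Borsuk--Ulam theorem was used in \cite{Wag} to bound the dimension of sum representations of set functions. We combine it with semidefinite duality, in the spirit of the theorem on opposite points of convex bodies in \cite{BB}. The second part of (R3) adapts a counting argument from algebraic complexity \cite{Str}.

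\subsection{Notation and preliminaries}

The Euclidean and the induced norms are $|\cdot|$ and $\|\cdot\|$, and inequalities between symmetric matrices are in the semidefinite sense. For $N$ agents, $B:=[B_1,\dots,B_N]$, $C:=\col(C_i)$, $u:=\col(u_i)$, and $y:=\col(y_i)$. For the Laplacian $\cL$ of a connected undirected graph, $R\in\bR^{N\times(N-1)}$ has orthonormal columns orthogonal to the all-ones vector, so that $\Lambda:=R^T\cL R>0$.

We fix $\beta>0$ such that $-A_\beta$ is Hurwitz, where $A_\beta:=A+\beta I$. The {\em energy} of a trajectory is
\begin{align}\label{eq:J}
J:=\int_0^\infty e^{2\beta t}|u(t)|^2dt
\end{align}
if $e^{\beta t}x(t)$ is square integrable, and $J:=\infty$ otherwise. The {\em energy ratio} of a closed loop is the supremum over $x(0)\ne0$ of $J$ divided by the least energy that any input achieves from $x(0)$. In this definition, dynamic controllers start from zero.

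\section{Synthesis of Control Agents}\label{sec:syn}

We begin under the following assumption, and later dispense with its last two items.

\begin{assmpt}[Tentative assumption]\label{ass:t}
\begin{enumerate}
\item[(T1)] The graph of the $N$ agents is fixed, undirected, and connected.
\item[(T2)] $(A,B,C)$ is controllable and observable.
\item[(T3)] Every agent knows $N$.
\item[(T4)] The agents share a constant gain $k\ge1$.
\end{enumerate}
\end{assmpt}

\subsection{Distributed Observer and Feedback without Gain Matrices}

We use the classical minimum-energy version of Bass' gain, which is twice the gain in \cite{KLS}.

\begin{lem}[Bass' algorithm]\label{lem:bass}
If $(A,B)$ is controllable, then $A_\beta X+XA_\beta^T=BB^T$ has a unique solution, and $X>0$. With $F_*:=-B^TX^{-1}$, the matrix $A_\beta+BF_*$ is Hurwitz, and every trajectory of finite energy satisfies
\begin{align}\label{eq:square}
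J=x(0)^TX^{-1}x(0)+\int_0^\infty e^{2\beta t}|u-F_*x|^2dt.
\end{align}
\end{lem}

\begin{proof}
The solution is $X=\int_0^\infty e^{-A_\beta t}BB^Te^{-A_\beta^Tt}dt$, and $A_\beta+BF_*=-XA_\beta^TX^{-1}$. For \eqref{eq:square}, integrate the identity $\frac{d}{dt}(e^{2\beta t}x^TX^{-1}x)=e^{2\beta t}(|u-F_*x|^2-|u|^2)$.
\end{proof}

Let $Y>0$ solve the dual equation $A_\beta^TY+YA_\beta=C^TC$. The centralized controller to be imitated is
\begin{align}\label{eq:cen}
\dot{\hat x}=A\hat x+Bu+Y^{-1}C^T(y-C\hat x),\qquad u=F_*\hat x.
\end{align}
Denote by $\Omega$ the system matrix of \eqref{eq:plant} and \eqref{eq:cen} in the state $\col(x,\hat x)$. By the separation principle, $\Omega+\beta I$ is Hurwitz.

Without any communication, agent $i$ can solve
\begin{align}\label{eq:local}
\begin{split}
A_\beta X_i+X_iA_\beta^T&=B_iB_i^T,\\
A_\beta^TY_i+Y_iA_\beta&=C_i^TC_i.
\end{split}
\end{align}
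These solutions may be singular, but $X=\sum_iX_i$ and $Y=\sum_iY_i$. Now \eqref{eq:cen} involves $X$ and $Y$ only through the vectors $p=NX^{-1}\hat x$ and $v=Y^{-1}C^T(y-C\hat x)$, which are characterized by
\begin{align*}
\sum_i(\hat x-X_ip)=0,\qquad \sum_i\big(C_i^T(y_i-C_i\hat x)-Y_iv\big)=0.
\end{align*}
Each summand is known to one agent. Since strongly coupled agents follow the average of their vector fields, both equations can be solved while the plant is running. This leads to the agent
\begin{align}
\dot{\hat x}_i&=A\hat x_i-B_iB_i^Tp_i+v_i+\sum_{j\in\cN_i}k^2(\hat x_j-\hat x_i)\notag\\
\dot p_i&=k(\hat x_i-X_ip_i)+\sum_{j\in\cN_i}k^2(p_j-p_i)\label{eq:agent}\\
\dot v_i&=k\big(C_i^T(y_i-C_i\hat x_i)-Y_iv_i\big)+\sum_{j\in\cN_i}k^2(v_j-v_i)\notag
\end{align}
with the output $u_i=-B_i^Tp_i/N$. Its state and its message are $\xi_i:=\col(\hat x_i,p_i,v_i)\in\bR^{3n}$. If every agent measures $x$, we keep only
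\begin{align}\label{eq:sf}
\dot p_i=k(x-X_ip_i)+\sum_{j\in\cN_i}k^2(p_j-p_i)
\end{align}
with the same output.

\begin{thm}\label{thm:fixed}
Under Assumption \ref{ass:t}, there are $\bar k$ and $c$, depending on the plant, the graph, and $\beta$, such that the following hold for all $k\ge\bar k$.

(i) All eigenvalues of the closed loop of \eqref{eq:plant} and \eqref{eq:agent} have real parts less than $-\beta$.

(ii) Let $(x_c,u_c)$ be the response of \eqref{eq:plant} and \eqref{eq:cen} from $x(0)$ and $\hat x(0)=\frac1N\sum_i\hat x_i(0)$. Then
\begin{multline*}
\int_0^\infty e^{2\beta t}\big(|x-x_c|^2+|u-u_c|^2\big)dt\\
\le\frac ck\Big(|x(0)|^2+\sum_i|\xi_i(0)|^2\Big).
\end{multline*}

(iii) The closed loop of \eqref{eq:plant} and \eqref{eq:sf} has the property (i), and its energy ratio is at most $1+c/k$.
\end{thm}

\begin{proof}
Let $\bar x,\bar p,\bar v$ be the averages of $\hat x_i,p_i,v_i$, and define
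\begin{align*}
\zeta:=\begin{bmatrix}x\\ \bar x\end{bmatrix},\qquad
\omega:=\begin{bmatrix}\bar p-NX^{-1}\bar x\\ \bar v-Y^{-1}C^TC(x-\bar x)\end{bmatrix},
\end{align*}
and $\delta:=(R^T\otimes I_{3n})\col(\xi_i)$. The change of coordinates to $w:=\col(\zeta,\omega,\delta)$ is invertible and independent of $k$. The coupling terms cancel in the averages. Hence, up to linear terms in $\delta$ whose coefficients do not depend on $k$,
\begin{align*}
\dot x&=Ax-\tfrac1NBB^T\bar p,\\
\dot{\bar x}&=A\bar x-\tfrac1NBB^T\bar p+\bar v,\\
\tfrac1k\col(\dot{\bar p},\dot{\bar v})&=-\tfrac1N\diag(X,Y)\,\omega.
\end{align*}
The vector $\dot\omega$ differs from $\col(\dot{\bar p},\dot{\bar v})$ by a fixed linear function of $\dot\zeta$. Also, $\dot\delta=-k^2(\Lambda\otimes I)\delta+O(k)w$. Therefore, with $E:=\diag(I,I/k,I/k^2)$,
\begin{align}\label{eq:tri}
\begin{split}
E\dot w&=(\cA+\Delta)w,\\
\cA&=\begin{bmatrix}\Omega&\square_1&\square_2\\0&-\frac1N\diag(X,Y)&\square_3\\0&0&-\Lambda\otimes I\end{bmatrix}.
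\end{split}
\end{align}
Here $\cA$ is independent of $k$, $\|\Delta\|=O(1/k)$, and the first block row of $\Delta$ is zero. For \eqref{eq:sf}, the same form holds with $\zeta=x$, $\omega=\bar p-NX^{-1}x$, and the diagonal blocks $A+BF_*$, $-X/N$, and $-\Lambda\otimes I$. The estimates that complete the proof are in Appendix \ref{app:1}.
\end{proof}

\subsection{Removing Assumption (T3): Distributed Computation of $N$}

The number $N$ does not occur in \eqref{eq:agent}, and only scales the output. We estimate it as in \cite{KLS}. An {\em informer}, labeled $0$, is attached to the graph, and $\bar\cN_i$ denotes the neighbors in the enlarged graph. The nodes run
\begin{align}\label{eq:count}
\begin{split}
\dot\psi_i&=-\sum_{j\in\bar\cN_i}(\nu_j-\nu_i),\\
\dot\nu_i&=r_i+\sum_{j\in\bar\cN_i}(\nu_j-\nu_i+\psi_j-\psi_i),
\end{split}
\end{align}
with $r_0=-\nu_0$ and $r_i=1$ for $i\ne0$. By \cite[Theorem 3]{KLS}, if the enlarged graph is fixed, undirected, and connected, then $\nu_i(t)\to N$ from every initial condition. The informer has no other task.

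\subsection{Removing Assumption (T4): Distributed Tuning of $k$}

The threshold $\bar k$ depends on $X$ and $Y$, which no agent knows. We let each agent raise its own gain as long as its signals have not died out:
\begin{align}\label{eq:adapt}
\begin{split}
\dot k_i&=g_i+\sum_{j\in\cN_i}(k_j-k_i),\\
g_i&:=\min\{1,\;e^{\alpha t_i}(|y_i|+|\xi_i|)\}.
\end{split}
\end{align}
Here $\alpha\in[0,\beta)$ is the desired decay rate, and $t_i$ is the time since agent $i$ joined. No clock is needed for $\alpha=0$.

\subsection{The Proposed Control Agent}

Algorithm \ref{algo} collects the pieces. The constant matrices $X_i$ and $Y_i$ are stored, but are neither transmitted nor inverted.

\begin{algorithm}
\caption{The agent at channel $i$}\label{algo}
\noindent{\bf Preset:} $\beta$ and $\alpha\in[0,\beta)$

\noindent{\bf Require:} an informer running \eqref{eq:count}

\noindent{\em On joining:} solve \eqref{eq:local}, and take any initial state with $k_i\ge1$

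\noindent{\bf Input:} $y_i$

\noindent{\bf Dynamics:} \eqref{eq:count}, \eqref{eq:adapt}, and \eqref{eq:agent}, in which the coupling weight $k^2$ is replaced by $k_ik_j$ and every other $k$ by $k_i$

\noindent{\bf Communicate:} $\hat x_i$, $p_i$, $v_i$, $\nu_i$, $\psi_i$, $k_i$

\noindent{\bf Output:} $u_i=-B_i^Tp_i/\max\{\nu_i,1/2\}$
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that the agents run Algorithm \ref{algo}, and that from some time on the network is fixed, satisfies (T1) and (T2), and is linked to the informer. Then, whatever the states are at that time (with $k_i\ge1$), the solution exists for all later times, the gains $k_i$ converge to a common finite limit, and $e^{\alpha t}x(t)\to0$ and $e^{\alpha t}\xi_i(t)\to0$ for all $i$.
\end{thm}

The proof is in Appendix \ref{app:2}. The inequality $k_i\ge1$ is preserved by \eqref{eq:adapt}, so no agent has to be reset when another one joins or leaves.

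\begin{rem}
The law \eqref{eq:adapt} drifts under persistent noise, and Theorem \ref{thm:main} does not say that the limit gain exceeds $\bar k$. When $A$ has distinct eigenvalues $\lambda_j$, a sufficient $k$ can be determined without plant signals. Let the columns $z_j$ of $Z$ be unit vectors with $z_j^*A=\lambda_jz_j^*$. Then $Z^*XZ$ is the entrywise product of $Z^*BB^TZ$ and $\Gamma:=[1/(\lambda_j+\bar\lambda_l+2\beta)]>0$. The Schur product theorem gives
\begin{align*}
\lambda_{\min}(X)\ge\frac{\lambda_{\min}(\Gamma)}n\min_j\sum_i|B_i^Tz_j|^2,
\end{align*}
and a dual bound holds for $Y$. The threshold in Appendix \ref{app:1} can be chosen locally bounded in the data $(B_iB_i^T,C_i^TC_i)$. By compactness, it is uniform over all networks of size $N$ with $\|B_i\|,\|C_i\|\le1$ and given positive lower bounds on $X$ and $Y$. Thus $N$ and $2n$ scalar averages determine a sufficient $k$.
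\end{rem}

\section{An Illustrative Example}

Consider the load transportation problem of \cite{KLS}. Robot $i$ pushes a unit mass along a unit vector $e_i\in\bR^2$ and measures its position error, so that
\begin{align*}
A=\begin{bmatrix}0&I_2\\0&0\end{bmatrix},\quad B_i=\begin{bmatrix}0\\e_i\end{bmatrix},\quad C_i=\begin{bmatrix}I_2&0\end{bmatrix}.
\end{align*}
Assumption (T2) holds when two of the directions are not parallel. The whole design of robot $i$ consists in evaluating
\begin{align*}
X_i&=\frac1{4\beta^3}\begin{bmatrix}1&-\beta\\-\beta&2\beta^2\end{bmatrix}\otimes e_ie_i^T,\\
Y_i&=\frac1{4\beta^3}\begin{bmatrix}2\beta^2&-\beta\\-\beta&1\end{bmatrix}\otimes I_2.
\end{align*}
As $k$ grows, the forces produced by \eqref{eq:agent} approach those of
\begin{align*}
u_i=-4\beta\,e_i^T\Big(\sum_je_je_j^T\Big)^{-1}\begin{bmatrix}\beta I_2&I_2\end{bmatrix}\hat x,
\end{align*}
which places all poles of the centralized loop at $-2\beta$. No robot forms $\sum_je_je_j^T$. Algorithm \ref{algo} transmits $15$ scalars here, against $46$ in \cite{KLS}. For a plant of order $100$, the numbers are $303$ and $20302$.

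\section{Message-size Analysis}\label{sec:low}

\subsection{Two classes of decentralized design}

In this section every agent measures $x$, so that communication serves only to make up for the unknown input matrices.

The first class computes gains as \cite{KLS} does. For a lower bound it suffices to consider single-input agents. A {\em team} is a matrix $B=[b_1,\dots,b_N]$, with any $N$, such that $|b_i|\le1$ and $(A,B)$ is controllable. A {\em gain design of order $d$} is a pair of maps $(f,h)$ such that, for every team, the blended dynamics
\begin{align}\label{eq:blend}
\dot s=\frac1N\sum_{i=1}^Nf(s,b_i),\qquad s\in\bR^d,
\end{align}
has a globally asymptotically stable equilibrium $\sigma(B)$. Agent $i$ then applies $u_i=F_ix$ with
\begin{align*}
F_i=\tfrac1Nh(\sigma(B),b_i),\qquad F:=\col(F_i).
\end{align*}
The map $f$ is continuous, and locally Lipschitz in $s$, while $h$ is arbitrary. Both may depend on $A$ and $\beta$, but not on $N$. Global stability expresses that no initialization is needed.

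A gain design is {\em stabilizing} if, for every team, $A_\beta+BF$ has no eigenvalue with positive real part. It is {\em certified} if there is a map $s\mapsto P(s)>0$, not necessarily continuous, such that every team satisfies
\begin{align}\label{eq:cert}
P(\sigma(B))(A_\beta+BF)+(A_\beta+BF)^TP(\sigma(B))\le0.
\end{align}
The agents of \cite{KLS} use such a certificate to compute their coupling gain.

Bass' algorithm is the gain design with symmetric $s$,
\begin{align*}
f(s,b)=-A_\beta s-sA_\beta^T+bb^T,\qquad h(s,b)=-b^Ts^{-1}.
\end{align*}
It has order $n(n+1)/2$, is certified by $P(s)=s^{-1}$, and has energy ratio $1$ for every team.

\begin{thm}\label{thm:gain}
(i) A certified gain design of order $d<n(n+1)/2$ exists if and only if $A$ is not diagonalizable over $\mathbb C$.

(ii) If $A$ is a multiple of the identity, no gain design of order $d<n(n+1)/2$ is stabilizing.

(iii) For any $A$, if a gain design of order $d<n(n+1)/2$ has energy ratio at most $\rho<\infty$ for every team, then $A\ne0$ and
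\begin{align*}
\rho\ge\frac1{15}\sqrt{\frac{\beta}{\|A\|}}.
\end{align*}
Part (iii) remains true if $f$ and $h$ may depend on $N$.
\end{thm}

The second class concerns two agents. A {\em signal design of width $q$} assigns to agent $i\in\{1,2\}$ a proper real-rational transfer matrix from $(x,\mu_{3-i})$ to $(u_i,\mu_i)$, where $\mu_i\in\bR^q$ is its message. This transfer matrix is an arbitrary function of $(A,\beta,i,B_i)$, and the interconnection is required to be well posed. For each $k$, \eqref{eq:sf} is a signal design of width $n$. Its energy ratio tends to $1$ as $k\to\infty$ whenever $(A,[B_1,B_2])$ is controllable.

\begin{thm}\label{thm:signal}
(i) For every $n$ and $\rho\ge1$ there is $\epsilon>0$ with the following property. If $\|A\|\le\epsilon\beta$, every signal design of width $q<n$ has energy ratio greater than $\rho$ at $(B_1,B_2)=(0,\epsilon I)$ or at $(B_1,B_2)=(I,\epsilon I)$.

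(ii) Let $n=1$, and replace $|u|^2$ in \eqref{eq:J} by $Qx^2+|u|^2$ with $Q>0$. For no finite $q$ is there a sequence of signal designs of width $q$ whose cost from $x(0)=1$ tends to the optimal cost for every $(B_1,B_2)\in(0,1]^2$.
\end{thm}

Part (ii) shows that Theorem \ref{thm:fixed}(iii) does not carry over from Bass' equation to the general Riccati equation.

\subsection{Proof of Theorem \ref{thm:gain}}

For a matrix $U$, let $\Phi(s,U)$ be the sum of $f(s,b)$ over its columns $b$. For a team $B$, the point $\sigma(B)$ is the only zero of $\Phi(\cdot,B)$. Let $\bS$ be the set of symmetric $n\times n$ matrices of norm one, which is a sphere of dimension $n(n+1)/2-1$.

\smallskip\noindent{\bf Claim 1:} The map $\sigma$ is continuous on the teams of any fixed size.

\begin{proof}
Let $d\ge1$. An asymptotically stable equilibrium in $\bR^d$ has index $(-1)^d$ \cite[Theorem 52.1]{KZ}. So $\Phi(\cdot,B)$ has nonzero degree on every ball centered at $\sigma(B)$. For a team $B'$ close enough to $B$, the field $\Phi(\cdot,B')$ has the same degree on this ball. Its only zero $\sigma(B')$ therefore lies inside.
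\end{proof}

The next claim finds a team with two halves, each of which leaves the same design state at rest.

\smallskip\noindent{\bf Claim 2:} Let $d<n(n+1)/2$. Let $U:\bS\to\bR^{n\times m}$ be continuous, and suppose that $[U(S),U(-S)]$ is a team for all $S\in\bS$. Then there is $S\in\bS$ such that $s:=\sigma([U(S),U(-S)])$ satisfies
\begin{align*}
\Phi(s,U(S))=\Phi(s,U(-S))=0.
\end{align*}

\begin{proof}
The point $s$ is a continuous function of $S$ by Claim 1. It is even, because the order of the columns is irrelevant. The two displayed vectors always add up to zero, so the first is a continuous odd map from $\bS$ to $\bR^d$. By the Borsuk--Ulam theorem, it vanishes somewhere.
\end{proof}

We now choose the two halves so that they have no common Lyapunov function.

\smallskip\noindent{\bf Claim 3:} If $A$ is diagonalizable and $d<n(n+1)/2$, the design is not certified. If $A=aI$, it is not stabilizing.

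\begin{proof}
After a real change of coordinates, $A$ is normal, and the admissible columns $b$ still fill a neighborhood of zero. In particular, $A_\beta+A_\beta^T>0$. Let $\cC$ be the space of symmetric matrices that commute with $A$, and hence with $A^T$. For $\eta>0$, let $\cK$ be the set of pairs $W_+,W_-\ge0$ such that
\begin{align*}
\tr D(W_++W_-)=\eta\tr D,\qquad\forall D\in\cC.
\end{align*}
This set is convex, and it is compact because $I\in\cC$. If $z$ is an eigenvector of the normal matrix $A$, then ${\rm Re}(zz^*)\in\cC$, so that $z^*(W_++W_-)z=\eta|z|^2>0$ on $\cK$. By the Hautus test, $[W_+^{1/2},W_-^{1/2}]$ is a team for every pair in $\cK$, provided that $\eta$ is small.

For $\tau>0$ and $S\in\bS$, maximize
\begin{align*}
\tr S(W_+-W_-)-\tau\tr(W_+^2+W_-^2)
\end{align*}
over $\cK$. The maximizer is the projection of $(S,-S)/(2\tau)$ onto $\cK$. It is continuous in $S$ and satisfies $W_-(S)=W_+(-S)$. Apply Claim 2 with $U=W_+^{1/2}$, and let $\tau\to0$ along a subsequence. By compactness and Claim 1, we obtain $S\in\bS$, a pair $(W_+,W_-)$ that maximizes $\tr S(W_+-W_-)$ over $\cK$, and a point $s$ with
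\begin{align}\label{eq:rest}
\Phi(s,U_+)=\Phi(s,U_-)=0,\qquad U_\pm:=W_\pm^{1/2}.
\end{align}

The pair $(\eta I/2,\eta I/2)$ is strictly feasible. Semidefinite duality therefore provides $D\in\cC$ such that
\begin{align}\label{eq:dual}
Z_\pm:=D\mp S\ge0,\qquad Z_\pm U_\pm=0.
\end{align}
It follows that $D\ge0$, and $D\ne0$ since $S\ne0$.

Consider the team made of $j$ copies of $U_+$ and one copy of $U_-$. By \eqref{eq:rest}, its equilibrium is $s$ for every $j\ge1$. As $j\to\infty$, its matrix $A_\beta+BF$ tends to a matrix of the form $H_+=A_\beta+U_+F_+$. Exchanging the roles gives $H_-=A_\beta+U_-F_-$.

Suppose that the design is certified, and let $G:=P(s)^{-1}$. Passing to the limit in \eqref{eq:cert} gives $H_\pm G+GH_\pm^T\le0$. Multiply by $Z_\pm$, take traces, and add. By \eqref{eq:dual} the feedback terms vanish, and
\begin{align*}
0\ge\tr D(A_\beta G+GA_\beta^T)=\tr\big(D(A_\beta+A_\beta^T)G\big).
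\end{align*}
But $D$ commutes with $A_\beta+A_\beta^T>0$, so their product is positive semidefinite and nonzero. The last trace is thus positive, which is a contradiction.

If $A=aI$, then $Z_\pm H_\pm=(a+\beta)Z_\pm$, and one of $Z_\pm$ is nonzero. So one of $H_\pm$ has the eigenvalue $a+\beta>0$, and the design fails on the corresponding team for large $j$.
\end{proof}

\smallskip\noindent{\bf Claim 4:} If $A$ has only $g<n$ independent eigenvectors, there is a certified design of order $ng-g(g-1)/2<n(n+1)/2$.

\begin{proof}
Let the columns of $T\in\bR^{n\times g}$ span the real and imaginary parts of the left eigenvectors. The space $\{WT:W=W^T\}$ has the stated dimension. On this space take $f(s,b)=-s+bb^TT$, so that $\sigma=BB^TT/N$. Every left eigenvector has the form $z=T\gamma$, and $z^*\sigma\gamma=|B^Tz|^2/N>0$. Hence $(A,\sigma)$ is controllable. For each $s$ with $(A,s)$ controllable, choose $K(s)$ that makes $A_\beta+sK(s)$ Hurwitz, and a Lyapunov matrix $P(s)$ for it. With $h(s,b)=b^TTK(s)$ we have $BF=\sigma K(\sigma)$, and \eqref{eq:cert} holds.
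\end{proof}

Claims 3 and 4 prove (i) and (ii). For (iii) we need an estimate of $X$. If $W:=BB^T>0$ and $\tilde A:=W^{-1/2}AW^{1/2}$ satisfies $\|\tilde A\|\le\beta/2$, then the singular values of $e^{-\tilde At}$ lie between $e^{-\beta t/2}$ and $e^{\beta t/2}$. The integral formula for $X$ then yields
\begin{align}\label{eq:gram}
\beta W^{-1}\le X^{-1}\le3\beta W^{-1}.
\end{align}

\smallskip\noindent{\bf Claim 5:} Let $\theta:=\|A\|/\beta$, $\epsilon>0$, and $\epsilon^2\ge24\rho\theta^2$. If $\epsilon^2I\le W\le2I$ and $u=Fx$ has energy ratio at most $\rho$, then for all $z$,
\begin{align*}
\frac{\beta^2}{12\rho}z^TW^{-1}z\le|Fz|^2\le36\rho^2\beta^2z^TW^{-1}z.
\end{align*}

\begin{proof}
The matrix $H:=A_\beta+BF$ is Hurwitz, and $J=x(0)^TMx(0)$ where $MH+H^TM+F^TF=0$. Since $\rho\ge1$, the bound \eqref{eq:gram} applies. With Lemma \ref{lem:bass}, it gives
\begin{align}\label{eq:M}
\beta W^{-1}\le M\le3\rho\beta W^{-1}.
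\end{align}
The condition number of $M$ is at most $6\rho/\epsilon^2$, so $\|M^{1/2}AM^{-1/2}\|\le\beta/2$. Put $\ell:=z^TMz$. Then $2z^TMA_\beta z\ge\beta\ell$, and $|B^TMz|^2\le3\rho\beta\ell$ by \eqref{eq:M}. The Lyapunov equation therefore implies
\begin{align*}
\beta\ell+|Fz|^2\le2|Fz|\sqrt{3\rho\beta\ell}.
\end{align*}
Dropping either term on the left gives $\beta\ell/(12\rho)\le|Fz|^2\le12\rho\beta\ell$. The claim follows from \eqref{eq:M}.
\end{proof}

Finally, we prove (iii). If $24\rho\theta^2>1$, the assertion follows from $\rho\ge1$. Otherwise, take $\epsilon\in(0,1]$ with $\epsilon^2\ge24\rho\theta^2$. Let $S_+$ and $S_-=(-S)_+$ be the positive and negative parts of $S$, and apply Claim 2 to
\begin{align*}
U(S)=\tfrac1{\sqrt2}[S_+,\;\epsilon I].
\end{align*}
Replacing the resulting $S$ by $-S$ if necessary, we have $Sz=z$ for a unit vector $z$. The two teams
\begin{align*}
B'=[U(S),U(-S)],\qquad B''=[U(-S),U(-S)]
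\end{align*}
have the same size and the same equilibrium. The agents in $U(-S)$ thus use the same gains in both, so that $|F''z|^2\le2|F'z|^2$. On the other hand, $W'=S^2/2+\epsilon^2I$ and $W''=S_-^2+\epsilon^2I$ satisfy the hypothesis of Claim 5, with $z^T(W')^{-1}z\le2$ and $z^T(W'')^{-1}z=\epsilon^{-2}$. Therefore,
\begin{align*}
\frac{\beta^2}{12\rho\epsilon^2}\le144\rho^2\beta^2.
\end{align*}
If $A=0$, letting $\epsilon\to0$ gives a contradiction. If $A\ne0$, the choice $\epsilon^2=24\rho\theta^2$ gives $1\le41472\rho^4\theta^2\le(15\rho)^4\theta^2$, as asserted. Only teams of size $4n$ were used, so $f$ and $h$ may depend on $N$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:signal}}

(i) Suppose that the assertion fails for some $n$ and $\rho$. Then, along a sequence $\epsilon\to0$, there are plants and designs of width $q<n$ with energy ratio at most $\rho$ at both pairs. Rescale time so that $\beta=1$ and $\|A\|\le\epsilon\le1/4$. Mark the pair $(0,\epsilon I)$ by $-$ and the pair $(I,\epsilon I)$ by $+$.

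Let $\Xi_\pm(s)$ and $U_\pm(s)$ be the matrices that map $x(0)$ to the Laplace transforms of $e^tx$ and $\epsilon e^tu_2$. Let $V(s)$ do the same for $e^tu_1$ at the pair $+$. They are analytic for ${\rm Re}\,s>0$, and
\begin{align}\label{eq:lap}
\begin{split}
((s-1)I-A)\Xi_-&=I+U_-,\\
((s-1)I-A)\Xi_+&=I+U_++V.
\end{split}
\end{align}
By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
\begin{align*}
\max\{\|U_-\|,\;\|V\|,\;\|U_+\|/\epsilon\}\le\sqrt{3\rho/(2\,{\rm Re}\,s)}.
\end{align*}
Then \eqref{eq:lap} bounds $\Xi_\pm$ locally uniformly where $|s-1|\ge1/2$, and the maximum principle bounds them on the remaining disc.

By Montel's theorem, all these matrices converge locally uniformly along a subsequence. In the limit, $A=0$ and $U_+=0$. Moreover, \eqref{eq:lap} gives $U_-(1)=-I$, and $(s-1)\Xi_+(s)\to I$ as $s\to+\infty$. Hence the determinant of
\begin{align}\label{eq:block}
\begin{bmatrix}U_-&U_+\\ \Xi_-&\Xi_+\end{bmatrix}
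\end{align}
tends to $\det U_-\det\Xi_+$, which is not identically zero.

However, agent 2 is the same system at both pairs. Thus $U_\pm=K\Xi_\pm+K'M_\pm$, where $K$ and $K'$ are common to both pairs and $M_\pm$ is the $q\times n$ transform of the message it receives. Before the limit is taken, \eqref{eq:block} therefore has rank at most $n+q<2n$. Its determinant vanishes identically, which is a contradiction.

\smallskip
(ii) Suppose that such a sequence exists. Put $a:=A+\beta$, and consider all signals multiplied by $e^{\beta t}$. By the scalar Riccati equation, the optimal state trajectory is $e^{-rt}$ with
\begin{align*}
r=\sqrt{a^2+Q(B_1^2+B_2^2)}.
\end{align*}
The cost is a squared Hilbert norm on an affine set of trajectories. Convergence of the cost thus implies convergence of the state in $L^2$, so its transform tends to $1/(s+r)$ at every $s>0$.

At a fixed $s>0$, the two agents are described by real $(q+1)\times(q+1)$ matrices $G$ and $G'$, which map the transforms of $(x,\mu_{3-i})$ to those of $(B_iu_i,\mu_i)$. Eliminating the messages shows that the transform of the state is $1/(s+\Theta(G,G'))$. Here $\Theta=\Theta_1/\Theta_2$ is a rational function that depends only on $a$ and $q$, and $\Theta_2$ is the determinant of the message loop. Hence $\Theta(G,G')\to r$ along the sequence.

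Let $\kappa$ bound the degrees of $\Theta_1$ and $\Theta_2$, and take matrices of indeterminates $G_1,\dots,G_m$ and $G_1',\dots,G_m'$. The $2^{m^2}$ polynomials
\begin{align*}
\prod_{(i,j)\in\mathcal E}\Theta_1(G_i,G_j')\prod_{(i,j)\notin\mathcal E}\Theta_2(G_i,G_j'),
\end{align*}
indexed by $\mathcal E\subset\{1,\dots,m\}^2$, lie in a space of dimension at most $(\kappa m^2+1)^{2m(q+1)^2}$. For large $m$ they are linearly dependent. So there is a nonzero polynomial $\Pi$ in $m^2$ variables, of degree at most one in each, that vanishes at every array $(\Theta(G_i,G_j'))_{ij}$.

Give agent 1 any $m$ values $B_1^2=w_i\in(0,1]$, and agent 2 any $m$ values $B_2^2=w_j'\in(0,1]$. Choose $s>0$ outside the countable set where one of the resulting transfer matrices has a pole or one of the message loops is singular. The matrix $G_i$ does not depend on $j$, and $G_j'$ does not depend on $i$. Passing to the limit along the sequence gives
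\begin{align*}
\Pi\big((r_{ij})_{ij}\big)=0,\qquad r_{ij}:=\sqrt{a^2+Q(w_i+w_j')},
\end{align*}
for all $w,w'\in(0,1]^m$. The $m^2$ radicands vanish on distinct hyperplanes of $\mathbb C^{2m}$. Analytic continuation around one of them changes the sign of that $r_{ij}$ alone. Therefore $\Pi$ vanishes at all vertices $(\pm r_{ij})$ of a nondegenerate box. Since $\Pi$ has degree at most one in each variable, it is zero, which is a contradiction. \hfill$\square$

\section{Conclusion}

Decentralized design does not require agreement on a matrix. Each agent can solve its own Bass equations, and the network can apply the resulting feedback with messages of size linear in $n$. If static gains are instead computed by a blended dynamics, the order $n(n+1)/2$ of Bass' algorithm cannot be lowered without the losses described in Theorem \ref{thm:gain}. We have not determined the least order of a merely stabilizing gain design for general $A$, nor the least number of signals for output feedback.

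\appendix

\subsection{Continued Proof of Theorem \ref{thm:fixed}}\label{app:1}

Below, $c$ denotes constants independent of $k$. By \eqref{eq:tri}, $\tilde w:=e^{\beta t}w$ obeys $E\dot{\tilde w}=(\cA_\beta+\Delta')\tilde w$, where
\begin{align*}
\cA_\beta&:=\cA+\diag(\beta I,0,0),\\
\Delta'&:=\Delta+\beta\diag(0,I/k,I/k^2).
\end{align*}
The matrix $\cA_\beta$ is block triangular with Hurwitz diagonal blocks. Weighting Lyapunov matrices of these blocks by successively larger constants, we find a block-diagonal $\cP>0$ with $\cP\cA_\beta+\cA_\beta^T\cP\le-2I$. Since $\cP$ commutes with $E$, the function $V:=\tilde w^T\cP E\tilde w$ is positive definite, and
\begin{align}\label{eq:dV}
\dot V\le-|\tilde w|^2\qquad\text{if}\quad 2\|\cP\|\|\Delta'\|\le1.
\end{align}
As $\|\Delta'\|\le c/k$, this condition holds for all $k\ge\bar k:=\max\{1,2c\|\cP\|\}$. This proves (i), and also $\int_0^\infty|\tilde w|^2dt\le c|w(0)|^2$.

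Let $\tilde w_f:=e^{\beta t}\col(\omega,\delta)$, and let $V_f$ be the part of $V$ that involves $\tilde w_f$. The last two block rows of $\cA_\beta$ do not involve $\zeta$, so
\begin{align*}
\dot V_f\le-2|\tilde w_f|^2+\frac ck|\tilde w_f||\tilde w|\le-|\tilde w_f|^2+\frac{c^2}{4k^2}|\tilde w|^2.
\end{align*}
Since $V_f(0)\le c|w(0)|^2/k$, integration gives
\begin{align}\label{eq:fast}
\int_0^\infty|\tilde w_f|^2dt\le\frac ck|w(0)|^2.
\end{align}
Let $\zeta_c$ be the state of the centralized loop. The difference $e^{\beta t}(\zeta-\zeta_c)$ starts from zero and obeys the Hurwitz dynamics $\Omega+\beta I$ with the input $[\square_1,\square_2]\tilde w_f$. Also, $u-F_*\bar x$ is a fixed linear function of $(\omega,\delta)$. Hence \eqref{eq:fast} implies (ii). For \eqref{eq:sf}, the same estimates hold and $u-F_*x$ is a fixed linear function of $(\omega,\delta)$, so (iii) follows from \eqref{eq:square} and \eqref{eq:fast}. \hfill$\square$

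\subsection{Proof of Theorem \ref{thm:main}}\label{app:2}

Let the network be fixed from $t=0$ on, so that each $t_i-t$ is a nonnegative constant. Since $0\le g_i\le1$, the average $k(t):=\frac1N\sum_ik_i(t)$ satisfies
\begin{align*}
0\le\dot k=\frac1N\sum_ig_i\le1.
\end{align*}
The differences $k_i-k$ are bounded, because they obey a stable linear system with bounded input. The variables $\nu_i$ converge to $N$. The remaining equations are linear in $(x,\xi_1,\dots,\xi_N)$ with locally bounded coefficients, so the solution exists for all time.

We first show that $k$ is bounded. Otherwise $k\to\infty$, and so $k_i/k\to1$ and $k_ik_j/k^2\to1$. The weights $k_ik_j$ are symmetric, so the coupling terms still cancel in the averages. Consequently, \eqref{eq:tri} holds with $k=k(t)$, the same $\cA$, and some $\Delta(t)\to0$. Because $\dot E\le0$, the time variation of $E$ adds a nonpositive term to $\dot V$, and \eqref{eq:dV} holds for all large $t$. Thus $V$ is bounded, and
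\begin{align*}
|w(t)|\le c\,k(t)e^{-\beta t}\le c\,(k(0)+t)e^{-\beta t}.
\end{align*}
Since $\alpha<\beta$, every $g_i$ is integrable, contrary to $k\to\infty$.

Hence $k$ converges and every $g_i$ is integrable. The differences $k_i-k$ then tend to zero, as the states of a stable linear system with integrable input.

It remains to show that $\chi:=e^{\alpha t}\col(x,\xi_1,\dots,\xi_N)$ tends to zero. All coefficients are now bounded, so $|\dot\chi|\le c|\chi|$. Suppose that $|\chi(\tau_m)|\ge a>0$ for some $\tau_m\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $\chi(\tau_m+\cdot)/|\chi(\tau_m)|$ converges uniformly on $[0,1]$ to a function $\col(x^\infty,\xi_1^\infty,\dots,\xi_N^\infty)$ that has norm one at $0$. By \eqref{eq:adapt},
\begin{multline*}
\int_0^1\min\{1,\,a(|C_ix^\infty|+|\xi_i^\infty|)\}\,dt\\
\le\lim_{m\to\infty}\int_{\tau_m}^{\tau_m+1}g_i\,dt=0.
\end{multline*}
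So $Cx^\infty\equiv0$ and $\xi_i^\infty\equiv0$ for all $i$. As $|u_i|\le2\|B_i\||\xi_i|$, the limit of the integrated plant equation is $\dot x^\infty=(A+\alpha I)x^\infty$. Observability gives $x^\infty\equiv0$, which contradicts the normalization. \hfill$\square$

\end{document}
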